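# One Factorization, Three Rates: A Short Proof That Learning and Certification Precede Source Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory policy can be learned and audited long before the reliability of its sources can be measured. Singh (2026) established this for a hidden Markov family with dependence scale $\ell$, where learning and certification take $\Theta(\ell^{-2})$ records and source estimation takes $\Theta(\ell^{-4})$. We give a short, self-contained proof of the full theorem from one product formula, Hoeffding's inequality and the Cauchy–Schwarz inequality. The main observation is that the incumbent policy is Bayes optimal halfway between the two hard worlds, so no policy improves on it in both. The shorter argument also gives more. It raises the excess-risk threshold from $3/128$ to the optimal value $3/32$ and covers every failure probability below $1/2$. It also gives matching dependence on confidence for learning, and on confidence and precision for source estimation.

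## 1 Introduction

An agent that keeps a memory must guess a current state from imperfect reports. Three statistical tasks arise. *Learning* finds a good prediction policy. *Certification* checks that a proposed policy is more accurate than the one in use, called the incumbent. *Source calibration* measures how informative a report is.

Near independence, the emission laws of a hidden Markov model (HMM) are expensive to estimate (Abraham et al., 2023). Singh (2026, Theorem 1) constructed a family on which the first two tasks avoid this expense, although all three use identical records. His proof computes two divergences from an expansion of the record law and passes through the inequalities of Pinsker and Le Cam. It builds a decoder to turn a policy into a test, and it obtains the level of the certificate from a separate theorem based on Clopper–Pearson coverage. We show that most of this work can be omitted.

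This paper makes three contributions.

1. We observe that a policy's gains in the two hard worlds sum to at most zero. Beating the incumbent is therefore itself a test. This removes the decoder and its regret estimate, and it gives the optimal threshold (Appendix A.2).
2. We derive all three lower bounds from pointwise estimates and one use of Cauchy–Schwarz. All three sufficient sample sizes come from one concentration event (Appendix A.1).
3. We analyze the original certificate using only that its witness bounds lie in $[0,1]$. No coverage statement is needed (Appendix A.3).

Section 2 defines the model, and Section 3 states the theorem and compares the two proofs. Appendix A contains the complete proof.

## 2 Memory Decisions and the Observation Model

The family, the incumbent and the certificate in this section are those of Singh (2026).

### 2.1 The Hidden Markov Family

The scale $\ell\in(0,1/8]$ is known. A *world* consists of an orientation $s\in\{-1,+1\}$ and a source scale $c\in[1,3/2]$. For $x\in\{-1,+1\}^3$, put

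$$
\chi(x)=x_1x_2x_3,\qquad \eta_s(x)=\tfrac14x_1+\tfrac38s\chi(x),\qquad \lambda=\ell/c^2 .
$$

The hidden signs $Z_0,Z_1,Z_2$ form a Markov chain with $Z_0$ uniform. Given the chain, the snapshots $X_0,X_1,X_2\in\{-1,+1\}^3$ are independent, and

$$
\mathbb P(Z_{t+1}=z'\mid Z_t=z)=\frac{1+\lambda zz'}2,\qquad
\mathbb P(X_t=x\mid Z_0,Z_1,Z_2)=\frac{1+Z_t\,c\,\eta_s(x)}8 .
$$

The history is $H=(X_0,X_1)$, the later report is $Y=X_{2,1}$, and the target is $Z=Z_1$. Every procedure receives $n$ independent copies of the record $O=(H,Y)$ and may randomize. The source informativeness is $a=\mathbb E[X_{t,1}\mid Z_t=1]=c/4$.

### 2.2 Policies and the Witness Certificate

A policy $g(H)\in\{-1,+1\}$ has risk $\mathbb P(g\ne Z)=(1-\mathbb E[gZ])/2$. In risk calculations, we identify a randomized policy with its conditional mean in $[-1,1]$. Excess risk is measured against the Bayes policy based on all of $H$.

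The incumbent is $b=X_{1,1}$, and the two proposals are $g_\pm=\pm\chi(X_1)$. The clean and observable accuracy gains of a policy are

$$
\Delta(g)=\tfrac12\mathbb E[(g-b)Z],\qquad \Delta_Y(g)=\tfrac12\mathbb E[(g-b)Y].
$$

On $n$ audit records, let $\widehat\Delta_Y$ be the sample mean of $(g-b)Y/2$, and let $\hat m_k$ be that of $\mathbf 1\{g=k\}-\mathbf 1\{b=k\}$. The *witness certificate* accepts $g$ when $L>0$, where

$$
L=\widehat\Delta_Y-\sum_{k=\pm1}(\hat m_k)_+U_k-r_n,\qquad r_n=\sqrt{8\log(2/\alpha)/n}. \tag{1}
$$

Here $U_k\in[0,1]$ is a Clopper–Pearson upper bound for the probability of $Y=k$ on a chosen region of histories. Our results hold for any choice of regions, including the whole history space.

## 3 Learning, Certification and Calibration Rates

### 3.1 The Separation Theorem

For $\alpha,\beta>0$ with $\alpha+\beta<1$, write

$$
\Lambda(\alpha,\beta)=\log\Bigl(1+\frac{(1-\alpha-\beta)^2}{\alpha}\Bigr)>0 .
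$$

**Theorem 1 (Three-task separation).** *There is an absolute constant $C$ such that the following hold for all $0<\ell\le1/8$, $0<\delta<1/2$ and $0<\tau\le1/16$, and for all $\alpha,\beta>0$ with $\alpha+\beta<1$.*

**(a) Learning.** *The Bayes policy is $g_s$, and $\Delta(g_s)=c/16$. If $n\ge C\ell^{-2}\log(1/\delta)$, one learner outputs $g_s$ with probability at least $1-\delta$ in every world. Conversely, fix any $c$. A learner whose excess risk is below $c/16$ with probability at least $1-\delta$ in both worlds $(\pm1,c)$ needs*

$$
n\ge\frac{\Lambda(\delta,\delta)}{8\ell^2}.
$$

**(b) Certification.** *For every $n$, the witness certificate accepts a fixed policy with $\Delta\le0$ with probability at most $\alpha$. If $n\ge C\ell^{-2}\log(1/(\alpha\beta))$, it accepts $g_s$ with probability at least $1-\beta$. Both statements hold conditionally for a policy learned on an independent split. Conversely, $g_+$ is harmful in world $(-1,c)$. A test that accepts it with probability at most $\alpha$ there, and at least $1-\beta$ in world $(+1,c)$, needs*

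$$
n\ge\frac{\Lambda(\alpha,\beta)}{8\ell^2}.
$$

**(c) Source estimation.** *If $n\ge C\tau^{-2}\ell^{-4}\log(1/\delta)$, one estimator satisfies $|\hat a-a|<\tau$ with probability at least $1-\delta$ in every world. Conversely, even when $s$ is given, any estimator with this guarantee needs*

$$
n\ge\frac{\Lambda(\delta,\delta)}{18\tau^2\ell^4}.
$$

*In each lower bound, $n$ counts all records available to the procedure, pooled over all splits.*

Fixing the error probabilities and tolerances recovers every assertion of Singh's Theorem 1, which is stated for $\delta<1/4$ and excess-risk tolerance below $3/128$. In particular, learning followed by a fresh audit succeeds with probability at least $1-\delta-\beta$ using $O(\ell^{-2})$ records per split.

### 3.2 Proof Mechanism

Given the target state, the three parts of a record are independent, so their density is a product of three linear factors. The part of this product that is even in $Z$ is the record density. It depends on $s$ at order $\ell$ and on $c$ only at order $\ell^2$.

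The part that is odd in $Z$ determines the gain of each policy. This gain is affine in $s$, and at the auxiliary midpoint $s=0$ the incumbent maximizes it. Table 1 lists the steps that these facts replace.

| Step | Singh (2026) | This paper |
|---|---|---|
| Record law and Bayes policy | Hidden-path sum and posterior formula | One product |
| From learning to testing | Decoder and regret estimate | The incumbent is optimal at $s=0$ |
| Indistinguishability | Two $\chi^2$ computations, relative entropy, Pinsker, Le Cam | Pointwise bounds and Cauchy–Schwarz |
| Level of the certificate | General witness theorem with binomial coverage | The penalty is nonnegative |
| Sufficient sample sizes | Three concentration arguments | One event |

*Table 1: Ingredients of the two proofs.*

### 3.3 Optimal Thresholds

The tolerances in Theorem 1 cannot be enlarged. With no records at all, the incumbent has excess risk $c/16\le3/32$, and the estimate $\hat a=5/16$ has error at most $1/16$. A random guess of $s$ finds the Bayes policy with probability $1/2$, so the range of $\delta$ in part (a) is also optimal.

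For $\delta\le1/4$, we have $\Lambda(\delta,\delta)\ge\log(1/(2\delta))\ge\frac12\log(1/\delta)$. In this range, learning to any tolerance below $3/32$ takes $\Theta(\ell^{-2}\log(1/\delta))$ records, and source estimation takes $\Theta(\tau^{-2}\ell^{-4}\log(1/\delta))$. The implied constants are absolute.

## 4 Related Work

### 4.1 Task-Specific Rates in Hidden Markov Models

The separation is due to Singh (2026), and we know of no other proof of it. We keep his identifying moments and his choice of opposite orientations as the decision-hard pair. Our source-hard pair is his when $\tau=1/16$. He also gives an abstract version of his argument, which takes the decoder and the divergence bounds as hypotheses.

Abraham et al. (2023) found the quartic cost of emission estimation near independence. Their expansion of the three-observation law contains the cancellation used here: adjacent observations reveal persistence and emission strength only through a product. Conditioning on a middle state to obtain three independent views is standard, and appears in that paper and in Allman et al. (2009).

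### 4.2 Two-Point Lower Bounds

The reduction to two hypotheses is Le Cam's method (see Tsybakov, 2009, Chapter 2). Our Lemma 2 is the argument of Hammersley (1950) and Chapman and Robbins (1951), applied to an indicator. Low (2010) discusses such bounds, and Pensia et al. (2024) give finer results for binary testing. Averaging risks over two worlds is also classical. What we add is that, on this family, the Bayes policy of the averaged world is exactly the incumbent.

## 5 Limitations

We have not optimized absolute constants, and several are weaker than those in Singh's appendix. Those constants are not part of his theorem. The bounds in part (b) match in $\ell$, but we do not claim that they match for all $(\alpha,\beta)$.

Our treatment of the certificate uses the symmetric report channel of this family. Asymmetric channels still call for Singh's general witness theorem. We do not address his identification and batch results.

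## 6 Conclusion

The three rates can be read from one product formula. The records depend on the orientation at first order and on the source scale at second order, and no policy beats the incumbent under both orientations. These facts and two elementary inequalities give the full separation with optimal tolerances.

## 7 AI Use Statement

An AI system developed the argument and wrote this paper. The proof has not been independently reviewed or machine-checked.

## References

- K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 69, 2023. arXiv:2106.12936.
- E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.
- D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.
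- J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12:192–240, 1950.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- M. G. Low. Chi-square lower bounds. *IMS Collections*, 6:22–31, 2010.
- A. Pensia, V. Jog and P.-L. Loh. The sample complexity of simple binary hypothesis testing. arXiv:2403.16981, 2024.
- P. Singh. Nous: Learning and certifying memory decisions before source calibration. arXiv:2610.00094, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proof of Theorem 1

All densities are relative to the uniform law on signs, whose expectation is $\mathbb E_U$. Under that law, $X_{t,1}$ and $\chi(X_t)$ are independent fair signs. Put $e_t=\eta_s(X_t)$ and $\rho=\lambda c/4=\ell/(4c)$.

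Given $Z$, the variables $X_0,X_1,Y$ are independent, and both $Z_0$ and $Z_2$ have mean $\lambda Z$. Emission probabilities are affine in the state, so $(Z,O)$ has density

$$
(1+\lambda c\,e_0Z)\,(1+c\,e_1Z)\,(1+\rho YZ).
$$

Averaging over $Z$ and using $\lambda c^2=\ell$ gives the record density

$$
p_{s,c}=1+\ell e_0e_1+\frac{\ell}{4}e_1Y+\frac{\ell^2}{4c^2}e_0Y. \tag{S1}
$$

Multiplying the product by $g(H)Z$ and averaging gives

$$
\mathbb E[gZ]=c\,\mathbb E_U[g\cdot(e_1+\lambda e_0)]. \tag{S2}
$$

The individual factors give

$$
\mathbb E[\chi(X_1)\mid Z]=\tfrac38scZ,\qquad
\mathbb E[b\mid Z]=\tfrac14cZ,\qquad
\mathbb E[X_{0,1}\mid Z]=\mathbb E[Y\mid Z,H]=\rho Z. \tag{S3}
$$

### A.1 One Event and One Testing Bound

By (S3) and conditional independence, the following five observable signs have the stated means.

| Sign | $\chi(X_1)$ | $b$ | $\chi(X_1)Y$ | $bY$ | $X_{0,1}Y$ |
|---|---|---|---|---|---|
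| Mean | $0$ | $0$ | $3s\ell/32$ | $\ell/16$ | $\ell^2/(256a^2)$ |

Hoeffding's (1963) inequality states that the average of $n$ independent variables in $[-1,1]$ exceeds its expectation by at least $\varepsilon$ with probability at most $e^{-n\varepsilon^2/2}$. Let $\mathcal G_\varepsilon$ be the event that all five sample means are less than $\varepsilon$ from their expectations. Then

$$
\mathbb P(\mathcal G_\varepsilon)\ge1-10e^{-n\varepsilon^2/2}. \tag{S4}
$$

Since $|e_t|\le5/8$, formula (S1) gives $|p_{s,c}-1|\le\frac{25+10+10}{64}\ell<\ell$. Only its last term involves $c$, and $c^{-2}$ is $2$-Lipschitz for $c\ge1$. Hence, pointwise,

$$
p_{s,c}\ge\tfrac12,\qquad |p_{+,c}-p_{-,c}|\le2\ell,\qquad |p_{s,c}-p_{s,c'}|\le\tfrac5{16}\ell^2|c-c'|. \tag{S5}
$$

**Lemma 2 (Testing bound).** *Let $p,q$ be densities with $q\ge1/2$ and $|p-q|\le d$. Let $E$ be an event determined by $n$ independent records and an independent random seed. If $E$ has probability at least $1-\beta$ under $p$ and at most $\alpha$ under $q$, then $2nd^2\ge\Lambda(\alpha,\beta)$.*

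*Proof.* Under $q$, the likelihood ratio $R=\prod_i p(O_i)/q(O_i)$ has mean $1$ and second moment $(1+\mathbb E_U[(p-q)^2/q])^n\le e^{2nd^2}$. By Cauchy–Schwarz,

$$
1-\alpha-\beta\le\mathbb E_q[\mathbf 1_E(R-1)]\le\sqrt{\alpha\,(e^{2nd^2}-1)} .
$$

Rearranging proves the claim. ∎

### A.2 Learning and the Midpoint World

Fix $c$, and also allow the auxiliary value $s=0$, for which (S2) still holds. For each $s\in\{-1,0,1\}$,

$$
|e_1|\ge\tfrac18>\tfrac5{64}\ge\lambda|e_0| .
$$

By (S2), the Bayes policy is therefore $\operatorname{sign}(e_1)$. This equals $g_s$ for $s=\pm1$, and it equals the incumbent $b$ for $s=0$.

Write $\Delta_s$ for the gain in world $(s,c)$. It is affine in $s$ by (S2), so every policy satisfies

$$
\Delta_+(g)+\Delta_-(g)=2\Delta_0(g)\le0. \tag{S6}
$$

For $s=\pm1$, (S3) gives $\Delta_s(g_s)=\frac12(\frac38c-\frac14c)=c/16$.

*Upper bound.* Estimate $s$ by the sign of the sample mean of $\chi(X_1)Y$, breaking ties arbitrarily, and output the corresponding proposal. This is correct on $\mathcal G_{3\ell/32}$, and (S4) gives the sample size.

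*Lower bound.* A learned policy $\hat g$ has excess risk below $c/16$ exactly when $\Delta_s(\hat g)>0$. Let $E=\{\Delta_+(\hat g)>0\}$. Success in world $(+1,c)$ implies $E$. By (S6), success in world $(-1,c)$ excludes $E$. Apply Lemma 2 with $\alpha=\beta=\delta$ and $d=2\ell$. This proves (a).

### A.3 Certification without Witness Coverage

Condition on any training split, so that the candidate $g$ is fixed. We have $\hat m_{-1}=-\hat m_1$ and $0\le U_k\le1$. The sum in (1) therefore lies between $0$ and $|\hat m_1|$, where $\hat m_1$ is the sample mean of $(g-b)/2$.

*Level.* By (S3), $\Delta_Y(g)=\rho\Delta(g)$. Acceptance forces $\widehat\Delta_Y>r_n$. If $\Delta(g)\le0$, Hoeffding's inequality bounds the probability of this event by $e^{-nr_n^2/2}=(\alpha/2)^4\le\alpha$.

*Power.* Take $g=g_s$ and $\varepsilon=\ell/192$, so that $\Delta_Y(g_s)=\ell/64=3\varepsilon$. On $\mathcal G_\varepsilon$, we have $\widehat\Delta_Y>2\varepsilon$ and $|\hat m_1|<\varepsilon$, and hence $L>\varepsilon-r_n$. For a large enough $C$, the stated sample size gives $r_n\le\varepsilon$ and $\mathbb P(\mathcal G_\varepsilon)\ge1-\beta$.

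*Lower bound.* By (S6), $\Delta_-(g_+)\le-c/16<0$. Apply Lemma 2 to the acceptance event with $d=2\ell$. This proves (b).

### A.4 Source Estimation

*Upper bound.* The mean of $X_{0,1}Y$ is $\mu(a)=\ell^2/(256a^2)$. On $[1/4,3/8]$, we have $|\mu'|\ge4\ell^2/27>\ell^2/7$. Choose $\hat a$ in this interval so that $\mu(\hat a)$ is closest to the sample mean of $X_{0,1}Y$. On $\mathcal G_\varepsilon$, we get $|\mu(\hat a)-\mu(a)|<2\varepsilon$, so $|\hat a-a|<14\varepsilon/\ell^2$. Take $\varepsilon=\tau\ell^2/14$ in (S4).

*Lower bound.* Fix $s$, and compare $c=1$ with $c'=1+8\tau\le3/2$. The corresponding values of $a$ are $1/4$ and $1/4+2\tau$. Let $E=\{\hat a>1/4+\tau\}$. Success in the first world excludes $E$, and success in the second implies it. By (S5), Lemma 2 applies with $\alpha=\beta=\delta$ and $d=3\tau\ell^2$. This proves (c) and completes the proof of Theorem 1. ∎
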